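# A short proof of the Castro–Cuesta spectral bound for primal block-angular problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A specialized interior-point method for primal block-angular problems preconditions its linking constraints by a truncated power series, whose convergence is governed by a spectral radius $\rho$. Castro and Cuesta bounded $\rho$ for separable convex quadratic objectives, full row rank diagonal blocks, and linking constraints with slacks. We prove their bound by evaluating one positive semidefinite form at one vector and adding one scalar inequality per linking constraint. The proof needs no projectors, no matrix square roots and no rank assumption on the linking blocks. The original statement also asserts that the bound is strictly less than one. We show by an example that this assertion can fail, and we determine exactly when it holds. The inequality $\rho<1$ needs no extra condition.

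**Keywords** interior-point methods · primal block-angular problems · preconditioned conjugate gradient · Schur complement · regularizations

**Mathematics Subject Classification** 90C06 · 90C51 · 65F08

## 1 Introduction

A primal block-angular problem consists of independent blocks of constraints coupled by some linking constraints. The interior-point method of Castro [3, 4] treats the blocks by Cholesky factorizations and the coupling by a preconditioned conjugate gradient (PCG). Its preconditioner is a partial sum of a matrix power series. The smaller the spectral radius $\rho$ of the matrix in that series, the faster the series converges.

The main theorem of Castro and Cuesta [6, Theorem 1] gives an upper bound $\beta$ on $\rho$, which they used to explain why quadratic terms in the objective help PCG. (We follow the statements and numbering of the June 2009 report version of [6].) Later work applied the regularization to multicommodity flows [7], combined the preconditioner with a second one [1], and built a solver for convex separable problems [5]. Castro and Nasini [8] related the quality of the preconditioner to principal angles between the block and linking constraints.

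Similar estimates appear in other settings. Weber et al. [10, Lemma 1] proved the analogue of $0\le\rho<1$ for bundle adjustment, using the positive definiteness of a Schur complement. Gondzio, Pougkakiotis and Pearson [9, Theorem 2.1] bounded the spectrum of regularized normal equations under block-diagonal preconditioning. Neither result gives $\rho\le\beta$, for which the only proof we know is the original one.

The purpose of this note is to give a simpler proof. The argument of [6] expands the eigenvalue equation block by block and rewrites it with matrix square roots and one orthogonal projector per block. It then splits the indices into two sets and reweights a quotient to obtain an average. We observe instead that the matrix of the normal equations remains positive semidefinite when the slacks are deleted, and we test it on a single vector. A sum of scalar inequalities finishes the proof.

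Both ingredients are classical. The test vector is the minimizer in the variational description of the Schur complement [2, Appendix A.5.5], and the summation is the usual proof of the mediant inequality. The intermediate inequality (6) below is also reached in [6], as its equation (14). What we simplify is the way to that inequality and the way from it to the bound. The only outside fact used is the spectral theorem.

One part of the original statement needs a correction. It reads $0\le\rho\le\beta<1$, but $\beta=1$ can occur under its hypotheses. We prove $0\le\rho\le\beta$ and $\rho<1$ under weaker hypotheses than those of [6], and we give a necessary and sufficient condition for $\beta<1$. Thus the original statement is proved in every case in which it is true.

Section 2 fixes the notation. Section 3 contains the proof and the counterexample. Section 4, which the proof does not depend on, derives a companion bound that is always below one and describes how it responds to a quadratic regularization.

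## 2 Outline of the normal equations for primal block-angular problems

Consider the problem

$$
\min\ c^Tx+\tfrac12x^TQx\quad\text{subject to}\quad Ax=b,\quad 0\le x\le\bar x,
\qquad
A=\begin{bmatrix}N_1&&&\\&\ddots&&\\&&N_k&\\L_1&\cdots&L_k&I\end{bmatrix},
\tag{1}
$$

where $N_i\in\mathbb R^{m_i\times n_i}$, $L_i\in\mathbb R^{l\times n_i}$, and $Q$ is diagonal and positive semidefinite. The last $l$ variables are the slacks of the linking constraints, and their block has index $0$.

At an interior point we have $0<x<\bar x$, and the multipliers $z$ and $w$ of the lower and upper bounds are positive. Write $X,\bar X,Z,W$ for the corresponding diagonal matrices. The scaling matrix

$$
\Theta=\bigl(Q+(\bar X-X)^{-1}W+X^{-1}Z\bigr)^{-1}
=\operatorname{diag}(\Theta_1,\dots,\Theta_k,\Theta_0)
\tag{2}
$$

is diagonal and positive definite. We denote the diagonal entries of $\Theta_0$ by $\Theta_{0j}$. The normal equations have the matrix

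$$
A\Theta A^T=\begin{bmatrix}B&C\\C^T&D\end{bmatrix},
\qquad D=\Theta_0+G,\qquad G=\sum_{i=1}^kL_i\Theta_iL_i^T\succeq0.
\tag{3}
$$

Here $B$ is block diagonal with blocks $N_i\Theta_iN_i^T$, and $C$ stacks the blocks $N_i\Theta_iL_i^T$. Note that $B$, $C$ and $G$ do not involve $\Theta_0$. We have $D\succ0$, and also $B\succ0$ when every $N_i$ has full row rank, as we assume throughout.

PCG is applied to the Schur complement

$$
D-C^TB^{-1}C=D(I-H),\qquad H=D^{-1}(C^TB^{-1}C),
$$

with a truncation of $(I+H+H^2+\cdots)D^{-1}$ as preconditioner. Since $DH$ is symmetric positive semidefinite, $H$ is self-adjoint and positive semidefinite in the inner product defined by $D$. Its spectral radius $\rho\ge0$ is therefore an eigenvalue, that is,

$$
C^TB^{-1}Cu=\rho Du\quad\text{for some } u\in\mathbb R^l\setminus\{0\}.
\tag{4}
$$

## 3 One test vector gives the bound ...

**Theorem 1** *Let $N_1,\dots,N_k$ have full row rank, and let $\Theta$ be diagonal and positive definite. Let $\rho$ be the spectral radius of $D^{-1}(C^TB^{-1}C)$, and let $u$ be any real eigenvector for $\rho$. Write $G=V\operatorname{diag}(\gamma_1,\dots,\gamma_l)V^T$ with $V$ orthogonal, put $v=V^Tu$, and define*

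$$
\beta=\max_{j\in\{1,\dots,l\}}\beta_j,\qquad
\beta_j=\frac{\gamma_j}{(u_j/v_j)^2\,\Theta_{0j}+\gamma_j},
\tag{5}
$$

*with $\beta_j=0$ when $\gamma_jv_j=0$. Then*

$$
0\le\rho\le\beta\le1\qquad\text{and}\qquad\rho<1.
$$

*Moreover, $\beta<1$ if and only if no index $j$ has $u_j=0$ and $\gamma_jv_j\ne0$.*

*Proof* Replacing $\Theta_0$ by zero in $A\Theta A^T$ leaves a positive semidefinite matrix $K$. Apply it to the vector $y=(-B^{-1}Cu,\,u)$ and use (4):

$$
Ky=\begin{bmatrix}B&C\\C^T&G\end{bmatrix}
\begin{bmatrix}-B^{-1}Cu\\u\end{bmatrix}
=\begin{bmatrix}0\\Gu-\rho Du\end{bmatrix}.
$$

Thus $y^TKy\ge0$ reads

$$
\rho\,u^TDu\le u^TGu.
\tag{6}
$$

By (5), $\gamma_jv_j^2=\beta_j(\Theta_{0j}u_j^2+\gamma_jv_j^2)$ for every $j$. Hence

$$
u^TGu=\sum_{j=1}^l\gamma_jv_j^2
\le\beta\sum_{j=1}^l\bigl(\Theta_{0j}u_j^2+\gamma_jv_j^2\bigr)
=\beta\,u^TDu.
\tag{7}
$$

Since $u^TDu>u^TGu\ge0$, (6) gives $\rho<1$, and (6) with (7) gives $\rho\le\beta$. Finally, (5) shows that $\beta_j\le1$, with equality exactly when $u_j=0$ and $\gamma_jv_j\ne0$. $\square$

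In [6] some $L_i$ is also assumed to have full row rank. In that case every $\gamma_j$ is positive, and our convention in (5) agrees with the convention $(u_j/v_j)^2=+\infty$ for $v_j=0$ used there. So $\beta$ is exactly the bound of [6, Theorem 1].

### 3.1 The case $\beta=1$

The condition in the last sentence of Theorem 1 cannot be omitted, even under the additional rank hypothesis.

**Proposition 1** *There is a problem (1) with $k=1$ and full row rank matrices $N_1$ and $L_1$, and a point of its central path, at which $\beta=1$ for every choice of $u$ and $V$.*

*Proof* Take

$$
N_1=\begin{bmatrix}5&4&-1\end{bmatrix},\qquad
L_1=\begin{bmatrix}1&1&0\\0&1&1\end{bmatrix}.
$$

With $e$ the vector of ones, let $Q=0$, $c=0$, $b=Ae$ and $\bar x=2e$. The point $x=e$, $z=w=e/2$, with zero multipliers for $Ax=b$, is on the central path for the barrier parameter $1/2$. It gives $\Theta=I$, and so

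$$
B=42,\quad C=\begin{bmatrix}9&3\end{bmatrix},\quad
G=\begin{bmatrix}2&1\\1&2\end{bmatrix},\quad
D=\begin{bmatrix}3&1\\1&3\end{bmatrix},\quad
H=\frac1{14}\begin{bmatrix}9&3\\0&0\end{bmatrix}.
$$

Thus $\rho=9/14$, and $u=(1,0)^T$ up to a factor that does not affect (5). The eigenvalues of $G$ are $3$ and $1$, with unit eigenvectors $\pm(1,1)^T/\sqrt2$ and $\pm(1,-1)^T/\sqrt2$. For any order and signs, $v_1^2=v_2^2=1/2$. Since $u_2=0$, we obtain $\beta_2=1$. $\square$

Leaving the indices with $u_j=0$ out of the maximum would not repair the original statement. In the example the remaining term $\beta_1$ is $3/5$ or $1/3$, depending on the order of the eigenvalues, and both values are smaller than $\rho$.

### 3.2 The case of diagonal linking blocks

Suppose that every $L_i$ is square and diagonal, as for weighted generalized upper bounds and multicommodity flows. Then $G$ is diagonal, and we may take $V=I$ and $v=u$. Each $\beta_j$ is either zero or $G_{jj}/(\Theta_{0j}+G_{jj})$, so Theorem 1 gives

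$$
\rho\le\beta\le\max_{j\in\{1,\dots,l\}}\frac{G_{jj}}{\Theta_{0j}+G_{jj}}<1.
\tag{8}
$$

This recovers equation (20) of [6], which is therefore unaffected by Proposition 1.

## 4 ... and it also measures the regularization

Inequality (6) also yields a bound that does not refer to $u$ or $V$. Define

$$
\tau=\max_{p\ne0}\frac{p^TGp}{p^T\Theta_0p},\qquad
\sigma=\frac{\tau}{1+\tau},\qquad
\kappa=\max_{p\ne0}\frac{\sum_{i=1}^k\|L_i^Tp\|^2}{p^T\Theta_0p}.
$$

For diagonal $G$, the number $\sigma$ is the maximum in (8). Let $Q_1,\dots,Q_k,Q_0$ be the diagonal blocks of $Q$.

**Proposition 2** *Let $N_1,\dots,N_k$ have full row rank, and fix the interior point $(x,z,w)$ and the matrix $Q_0$.*

1. *We have $\rho\le\min\{\beta,\sigma\}<1$.*
2. *If some $L_i$ is nonzero, adding a diagonal positive definite matrix to each of $Q_1,\dots,Q_k$ strictly decreases $\sigma$.*
3. *If $Q_i\succeq qI$ for $i=1,\dots,k$, with $q>0$, then $\rho\le\kappa/(\kappa+q)$.*

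*Proof* The function $t\mapsto t/(1+t)$ is strictly increasing and less than one on $[0,\infty)$. By (6), $\rho\le t/(1+t)$ for $t=u^TGu/u^T\Theta_0u\le\tau$. Together with Theorem 1, this proves the first claim.

In the second claim, (2) shows that $\Theta_0$ is unchanged and that each diagonal entry of $\Theta_1,\dots,\Theta_k$ is multiplied by a factor less than one. If $\alpha<1$ is the largest of these factors, the new value of $\tau$ is at most $\alpha\tau$. This is less than $\tau$ because $G\ne0$.

In the third claim, (2) gives $\Theta_i\preceq I/q$ for $i=1,\dots,k$. Hence $\tau\le\kappa/q$ and $\rho\le\sigma\le\kappa/(\kappa+q)$. $\square$

The third claim supplies a rate for the limit $\rho\to0$ of [6, Proposition 1]. The second is the analogue for $\sigma$ of [6, Proposition 2], which concerns $\beta$ and needs an assumption on how the eigenvectors change. As in [6], it asserts the decrease of an upper bound, and not of $\rho$ itself.

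## 5 Conclusions

For full row rank diagonal blocks, the Castro–Cuesta bound reduces to the chain

$$
\rho\,u^TDu\le u^TGu\le\beta\,u^TDu.
$$

The first inequality is the nonnegativity of the normal equations form without slacks, and the second is the definition of $\beta$ summed over the linking constraints. No rank condition on the linking blocks is needed. The bound $\beta$ equals one precisely in the case identified in Theorem 1, whereas $\rho$ and $\sigma$ are always less than one.
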